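# Learning All Near-Optimal Policies with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many calls to a generative model are needed to learn the whole set of near-optimal policies of a discounted Markov decision process (MDP). The goal is to estimate the suboptimality of every policy up to a constant factor and an additive $\epsilon$. With $S$ states, $A$ actions and horizon $H$, the worst-case answer is $\tilde\Theta(SAH^3/\epsilon^2+S^2AH)$. If the mean rewards are drawn independently from densities bounded by $\phi$, the second term persists and the first falls to

$$SA\cdot\min\{H^3/\epsilon^2,\ \sqrt\phi\,H^{5/2}/\epsilon^{3/2},\ \phi H^3/\epsilon\}.$$

One algorithm attains these bounds without knowing $\phi$ and is correct on every MDP. For a fixed number of actions and sufficiently many states, all three rates are optimal up to logarithms, even for finding a single $\epsilon$-optimal policy.

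## 1 Introduction

The algorithm BESPOKE of Zanette, Kochenderfer and Brunskill [ZKB19] returns one policy, but its analysis tracks a much larger object: the set of *candidate* policies, those that are nearly optimal from every state. BESPOKE samples wherever a candidate might go, and it spends a further $\tilde O(S^2AH^2)$ samples to keep the set reliable. This set is useful in its own right. It tells a user which policies are acceptable before secondary criteria are applied.

We ask what it costs to learn the candidate set. Is the term quadratic in $S$ an artifact of the analysis? Must one sample wherever the candidates go, or only where they disagree, and how much can they disagree on a generic instance?

We show that the quadratic term is necessary for this task, and that its correct size is $S^2AH$. The leading cost in $\epsilon$ is controlled by a measure of disagreement among candidates. We bound this measure for arbitrary transitions and randomly perturbed rewards. For fixed $A$, the resulting rates are tight:

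| Width $1/\phi$ of the perturbation | Samples per pair, in addition to $SH$ |
|---|---|
| below $\epsilon/H$ | $H^3/\epsilon^2$ |
| between $\epsilon/H$ and $\epsilon H$ | $\sqrt\phi\,H^{5/2}/\epsilon^{3/2}$ |
| above $\epsilon H$ | $\phi H^3/\epsilon$ |

The first row is the minimax rate for finding one policy [GMK13; Li+20; ZC26]. Thus on generic instances, at small $\epsilon$, learning all good policies is polynomially cheaper than finding one in the worst case.

The main difficulty is the middle row. There can be exponentially many candidates, and the guarantee must hold from every starting state. We show that a single point on the central path of the MDP's linear program places all candidates in a weighted $\ell_1$ ball of logarithmic radius. The sensitivity of that point to the rewards then bounds their disagreement.

## 2 Notation and Preliminaries

The MDP has $S$ states, $A\ge2$ actions and $N=SA$ pairs $j=(s,a)$. Its horizon is $H=1/(1-\gamma)\ge2$. A call at $j$ returns a reward $R_j\in[0,1]$ with mean $r_j$ and a next state $s'\sim p_j$. The matrix $P$ has rows $p_j$. Policies are stationary, and deterministic unless stated otherwise. We fix an optimal policy $\pi^\star$.

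Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/8]$ and $L=\lceil20\ln(NH/(\epsilon\delta))\rceil$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $L$.

Define $(Bu)_{j}=u(s)-\gamma p_j^\top u$ for $j=(s,a)$. Let $w^\pi_s\in\mathbb R^N$ be the discounted visit counts of $\pi$ started at $s$, let $w^\star_s=w^{\pi^\star}_s$, and let $\mathcal W_s$ be the convex hull of the $w_s^\pi$. Every $w\in\mathcal W_s$ satisfies

$$w\ge0,\qquad\|w\|_1=H,\qquad\langle w,Bu\rangle=u(s).\tag{1}$$

The gaps are $\Delta=BV^\star-r\in[0,H]^N$. By (1), the loss of a policy is

$$\ell(\pi):=\|V^\star-V^\pi\|_\infty=\max_s\langle w_s^\pi,\Delta\rangle .$$

**Definition 1 (Learning the Candidate Sets).** An algorithm *learns the candidate sets* if, on every MDP, it stops almost surely and with probability at least $1-\delta$ returns a function $\hat\ell$ such that

$$|\hat\ell(\pi)-\ell(\pi)|\le\ell(\pi)/2+\epsilon/4\qquad\text{for all }\pi.\tag{2}$$

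Under (2), for every $t\ge\epsilon$ the set $\{\hat\ell\le2t\}$ contains all $t$-optimal policies and only $5t$-optimal ones. Any minimizer of $\hat\ell$ is $\epsilon$-optimal.

**Definition 2 (Smooth Ensemble).** A *$\phi$-smooth ensemble* has an arbitrary fixed kernel $P$ and independent mean rewards $r_j$, each with a density on $[0,1]$ bounded by $\phi$. The means are drawn once, before learning begins.

This is the perturbation model of [BV06]. Note that $\phi\ge1$.

We use two lemmas, proved in Appendix B. The first is a form of the law of total variance [GMK13]. Let $v_j=H+\operatorname{Var}_{p_j}V^\star$.

**Lemma 1 (Total Variance).** *For every $s$ and $w\in\mathcal W_s$, we have $\langle w,v\rangle\le9H^2$.*

Hats on $B$, $w$ and $\mathcal W$ refer to a second kernel $\hat P$.

**Lemma 2 (Multiplicative Simulation Lemma).** *Suppose $\|\sqrt{\hat p_j}-\sqrt{p_j}\|_2^2\le1/(400H)$ for all $j$. Then for every policy $\pi$, every $b\in\mathbb R^N_{\ge0}$ and every $s$,*

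$$|\langle\hat w^\pi_s,b\rangle-\langle w^\pi_s,b\rangle|\le\tfrac14\max_x\langle w^\pi_x,b\rangle .$$

## 3 Sampling Strategy Given a Surrogate MDP

### 3.1 Surrogate with Known Transitions

We begin with two independent batches, each making

$$n_0=\lceil C_0L^2(SH+H^{5/2}/\epsilon)\rceil$$

calls per pair. Let $V_0\in[0,H]^S$ be the optimal value function of the empirical MDP of the first batch. Let $\hat P$ be the empirical kernel of the second, and set $\hat v_j=2H+2\operatorname{Var}_{\hat p_j}V_0$.

The *surrogate* has the known kernel $\hat P$ and the unknown reward $g=r-BV_0$. A call at $j=(s,a)$ gives the unbiased sample $R_j+\gamma V_0(s')-V_0(s)$ of $g_j$. For a reward vector $f$ and $w\in\hat{\mathcal W}_s$, write

$$\ell^f_s(w)=\max_{w'\in\hat{\mathcal W}_s}\langle w'-w,f\rangle .$$

**Lemma 3 (The Surrogate Is Faithful).** *With probability at least $1-5e^{-L}$:*

1. *$\hat P$ satisfies the hypothesis of Lemma 2;*
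2. *$|\ell_s^g(w)-\langle w,\Delta\rangle|\le\epsilon/16$ for all $s$ and $w\in\hat{\mathcal W}_s$;*
3. *$\operatorname{Var}(R_j+\gamma V_0(s'))\le\hat v_j\le7v_j$ for all $j$.*

### 3.2 Design Program

At episode $k$ we hold an estimate $f_{k-1}$ of $g$ and a tolerance $t_k$. They define empirical candidate sets and a seminorm:

$$\hat{\mathcal C}^k_s=\{w\in\hat{\mathcal W}_s:\ell_s^{f_{k-1}}(w)\le2t_k\},\qquad\|z\|_k=\max_s\max_{w,w'\in\hat{\mathcal C}^k_s}\langle w-w',z\rangle .$$

An error that affects all candidates equally has seminorm zero. Following the Gaussian-width designs of [Kat+20], we take the cheapest allocation whose noise is small in this seminorm.

**Definition 3 (Design Program).** With $\xi$ a standard Gaussian vector in $\mathbb R^N$,

$$\min_{n_j\ge H}\ \sum_jn_j\qquad\text{s.t.}\qquad\mathbb E\,\Big\|\big(\xi_j\sqrt{\hat v_j/n_j}\big)_j\Big\|_k\le\frac{t_k}{C_1L}.\tag{3}$$

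The program uses only known quantities and is convex in the variables $n_j^{-1/2}$. We choose the absolute constant $C_1$ large, and then $C_0$ large in terms of $C_1$.

## 4 Algorithm

> **Algorithm 1** DISSENT
>
> **Input:** accuracy $\epsilon$, failure probability $\delta$.
>
> Compute $V_0,\hat P,\hat v$. Set $f_0=0$ and $K=\lceil\log_2(16H^2/\epsilon)\rceil$.
>
> **For** $k=1,\dots,K$:
> 1. Set $t_k=2^{K-k}\epsilon/8$ and solve (3).
> 2. Form $8L+1$ independent estimates of $g$, each averaging $\lceil n_j\rceil$ fresh samples at each pair $j$.
> 3. Let $f_k$ be an estimate within $\|\cdot\|_k$-distance $t_k/12$ of more than half of them, or any estimate if none qualifies.
>
> **Return** $\hat\ell(\pi)=\max_s\ell_s^{f_K}(\hat w_s^\pi)$.

The output is the loss function of the MDP $(\hat P,f_K)$, so it can be evaluated at any policy without further samples.

**Theorem 1 (Correctness).** *DISSENT learns the candidate sets.*

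The proof is in Appendix C.

## 5 Sample Complexity Analysis

We express the cost through the true candidate sets and their differences:

$$\mathcal C_s=\{w\in\mathcal W_s:\langle w,\Delta\rangle\le\epsilon\},\qquad Y=\bigcup_s\{w-w':w,w'\in\mathcal C_s\}.$$

**Definition 4 (Disagreement).** Let $\mathbb B_1$ be the unit $\ell_1$ ball of $\mathbb R^N$, and let $\Gamma_j$ denote row $j$ of a matrix $\Gamma$. The *disagreement* of the MDP is

$$D=\min\Big\{\sum_j\|\Gamma_j\|_2:\ \Gamma\in\mathbb R^{N\times N},\ Y\subseteq\Gamma\,\mathbb B_1\Big\}.$$

The number $\|\Gamma_j\|_2$ bounds how much two candidates can differ in their visits to $j$.

**Theorem 2 (Sample Complexity of DISSENT).** *On every MDP, the expected number of calls is*

$$\tilde O\Big(\frac{H^2D}{\epsilon^2}+\frac{SAH^{5/2}}{\epsilon}+S^2AH\Big).$$

The proof, in Appendix C, uses chaining to avoid a union bound over policies.

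**Size of the Disagreement.** The next lemma says that one starting state accounts for only a small total share of the traffic in a Markov chain. It is proved in Appendix B.

**Lemma 4 (Traffic Share Lemma).** *Let $Q$ be a stochastic $S\times S$ matrix, $G=(I-\gamma Q)^{-1}$ and $\mu(x)=\sum_{s}G(s,x)$. Then for every $s$,*

$$\sum_x\frac{G(s,x)}{\mu(x)}\le1+\ln S.$$

**Theorem 3 (Generic Disagreement).** *Every MDP has $D\le2NH$. Every $\phi$-smooth ensemble has*

$$\mathbb E D\le N\min\big\{L^{3/2}\sqrt{\phi\epsilon H},\ 8L\phi\epsilon H\big\}.$$

*Proof.* The first claim follows by taking $\Gamma=2HI$.

*The square-root bound.* Let $W$ maximize

$$\langle r,W\rangle+\epsilon\sum_j\ln W_j\qquad\text{over}\qquad\{W>0:B^\top W=A\mathbf 1\}.$$

This set is nonempty and its points have $\|W\|_1=NH$, so there is a unique maximizer. For some $\lambda\in\mathbb R^S$, with division taken entrywise,

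$$r+\epsilon/W=B\lambda.\tag{4}$$

Let $\pi^\circ(a\mid x)\propto W_{x,a}$ be a randomized policy, with visit vectors $w_s^\circ$. Apply Lemma 4 to its transition matrix. We have $W_{x,a}=A\mu(x)\pi^\circ(a\mid x)$ and $w^\circ_s(x,a)=G(s,x)\pi^\circ(a\mid x)$, so $\langle w_s^\circ,1/W\rangle\le1+\ln S$. Pairing (4) with $w^\circ_s$ gives

$$0\le\lambda(s)\le V^\star(s)+\epsilon(1+\ln S).\tag{5}$$

Pairing (4) with any $w\in\mathcal C_s$ then gives $\langle w,1/W\rangle\le2+\ln S$.

Let $\Omega=\operatorname{diag}(W)$, and let $\Pi$ be the orthogonal projection onto $\ker(B^\top\Omega)$. For $y\in Y$, the vector $\Omega^{-1}y$ lies in this kernel and has $\ell_1$ norm at most $4+2\ln S\le L$. Hence $\Gamma=L\Omega\Pi$ is admissible, and Cauchy–Schwarz gives

$$D\le L\sum_jW_j\sqrt{\Pi_{jj}}\le L\Big(NH\sum_jW_j\Pi_{jj}\Big)^{1/2}.\tag{6}$$

By the implicit function theorem, $W$ is smooth in $r$. Differentiating (4) gives $dr-\epsilon\Omega^{-2}dW=B\,d\lambda$. Multiply by $\Pi\Omega$, and use $\Pi\Omega B=0$ and $B^\top dW=0$. This yields $\epsilon\Omega^{-1}dW=\Pi\Omega\,dr$, and in particular

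$$W_j\Pi_{jj}=\epsilon\,\frac{\partial\ln W_j}{\partial r_j}.$$

By (4) and (5), $\epsilon/(H+1+\ln S)\le W_j\le NH$, so $\ln W_j$ ranges over an interval of length at most $L$. Fix the other rewards and integrate this nonnegative derivative against the density of $r_j$. We get $\mathbb E[W_j\Pi_{jj}]\le\phi\epsilon L$. Jensen's inequality in (6) gives the bound.

*The linear bound.* For $j=(s,a)$, let $y^j=e_j+\gamma\sum_xp_j(x)w^\star_x-w^\star_s$. Then $\|y^j\|_1\le2H$, and $y^j=0$ if $\pi^\star$ uses $j$. By (1), $w-w_x^\star=\sum_jw_jy^j$ for every $w\in\mathcal W_x$.

Put $\omega_j=\epsilon/(\Delta_j+\epsilon/H)$. Every $w\in\mathcal C_x$ has $\sum_jw_j/\omega_j\le2$. So the matrix with columns $4\omega_jy^j$ is admissible, and

$$D\le8H\sum_{j\text{ not used by }\pi^\star}\omega_j.$$

If $\pi^\star$ does not use $j$, then $V^\star$ equals the optimal value of the MDP with $j$ deleted. On this event, $\Delta_j$ is a function of the other rewards minus $r_j$. The expected contribution of $j$ to the sum is therefore at most $\phi\int_0^H\epsilon\,dt/(t+\epsilon/H)\le\phi\epsilon L$. ∎

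## 6 Significance of the Bound

Since $\phi\ge1\ge\epsilon$, the middle term of Theorem 2 is dominated by each of the rates that Theorem 3 produces.

**Corollary 1.** *DISSENT makes $\tilde O(SAH^3/\epsilon^2+S^2AH)$ calls in expectation on every MDP. On a $\phi$-smooth ensemble, its expected number of calls is*

$$\tilde O\Big(SA\min\Big\{\frac{H^3}{\epsilon^2},\frac{\sqrt\phi\,H^{5/2}}{\epsilon^{3/2}},\frac{\phi H^3}{\epsilon}\Big\}+S^2AH\Big).\tag{7}$$

**Lower Bounds.** Put $\beta=A\phi\epsilon/H$. The first term of (7) equals $(SH^3/\epsilon^2)\min\{A,\sqrt{A\beta},H\beta\}$. Below, $c_0$ is a large absolute constant. Both theorems are proved in Appendix D, and both hold even if the rewards are revealed to the learner.

**Theorem 4 (Cost of One Policy).** *Let $\phi\ge32$, $S,H\ge c_0$ and $S\ge\min\{H,100/\sqrt\beta\}$. There is a $\phi$-smooth ensemble with the following property. Any algorithm that returns an $\epsilon$-optimal policy with probability at least $7/8$ on every MDP makes at least*

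$$c\,\frac{SH^3}{\epsilon^2}\min\Big\{A,\ \beta+\sqrt\beta,\ \frac{H\beta}{\ln H}\Big\}$$

*calls in expectation on this ensemble.*

**Theorem 5 (Cost of All Policies).** *Let $\phi\ge32$, $S\ge c_0$ and $H\ge c_0\ln S$. Any algorithm that learns the candidate sets makes at least $cS^2AH$ calls in expectation on some $\phi$-smooth ensemble.*

Under these hypotheses, (7) is optimal up to logarithms for fixed $A$. It is optimal for every $A$ when $\beta\ge A$ or $\beta\le H^{-2}$. Taking $\phi$ large shows that the worst-case complexity is $\tilde\Theta(SAH^3/\epsilon^2+S^2AH)$.

**Comparison with Gap-Dependent Bounds.** The bound of [ZKB19] pays for evaluating $\pi^\star$ at every state. In the ensembles of Theorem 4, a constant fraction of the states have $\operatorname{Var}_{p_j}V^\star\ge cH$ at every action. That bound is therefore at least of order $SH^3/\epsilon^2$ for every draw of the rewards. For fixed $A$ and $\phi=1/\epsilon$, the first term of (7) is $SH^{5/2}/\epsilon^2$.

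One might hope for a larger saving. Averaging the bandit-like cost $H^2/\max\{\Delta_j,\epsilon\}^2$ of the suboptimal actions gives $O(SA\phi H^2/\epsilon)$. Theorem 4 shows that this rate is unattainable. Many states can consult the same slowly mixing region, and a near-tie at any one of them forces the learner to evaluate that region.

## 7 Related Literature and Conclusion

**Related Literature.** The closest work is [ZKB19], from which we take the candidate sets and the scheme of halving a tolerance by solving a design program. The minimax cost of one policy is developed in [GMK13; Sid+18; Li+20], and [ZC26] settles it up to constants for nonadaptive sampling. Instance-dependent identification as $\delta\to0$ is studied in [AP21; KJ26]. Finding all good arms of a bandit is studied in [Mas+20]. For evaluating all policies to *additive* error, an extra factor $S$ appears in the leading term [YW21]. With relative error it appears only in a term free of $\epsilon$.

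Estimating differences between policies is the theme of [Nar+24]. Our design objective comes from [Kat+20], centering at $V_0$ from [Sid+18], and the selection among repeated estimates from [HS16]. The covering argument in Lemma 5 is in the style of [BLM89]. The hidden subsets in Theorem 5 resemble the reward-free lower bound of [Jin+20].

Smoothed analysis [ST04] has been applied to the running time of algorithms for MDPs and games [CY23; LS26]. The linear bound in Theorem 3 uses the isolation argument of [MVV87; BV06], and [Li+20] perturbs rewards to separate action values. Margin conditions give fast rates for losses averaged over states [Far11; HKU21]. The logarithmic barrier for MDPs is analyzed in [Lee+25]. We are not aware of earlier versions of the square-root bound in Theorem 3 or of the rate $H^{5/2}/\epsilon^{3/2}$.

**Conclusion.** We determined the cost of learning all near-optimal policies, up to logarithms, in the worst case and, for fixed $A$, on smooth ensembles. Three limitations remain. For growing $A$ and $H^{-2}<\beta<A$, our bounds differ by up to a factor $\sqrt A$. We do not claim that the term $S^2AH$ is needed for finding a single policy. Finally, we count samples and do not analyze running time.

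## A Standard Inequalities

Besides the inequalities of Hoeffding and Bernstein, we use the following. The first three are in [LT91]. Here $\|\cdot\|$ is any seminorm, $\xi$ is standard Gaussian, and $\mathcal N$ denotes covering numbers.

**(F1) Contraction and symmetrization.** The quantity $\mathbb E\|(b_j\xi_j)_j\|$ is nondecreasing in each $b_j>0$. If the $z_j$ are independent and centered, then
$$\mathbb E\|z\|\le C\,\mathbb E\big[\max_j|z_j|/b_j\big]\,\mathbb E\|(b_j\xi_j)_j\|.$$

**(F2) Dual Sudakov inequality.** The Euclidean unit ball $\mathbb B_2$ satisfies $\ln\mathcal N(\mathbb B_2,\|\cdot\|,x)\le C(\mathbb E\|\xi\|)^2/x^2$.

**(F3) Dudley's inequality.** A centered Gaussian process on $Y$ with canonical metric $\rho$ has expected supremum at most $C\int_0^\infty\sqrt{\ln\mathcal N(Y,\rho,x)}\,dx$.

**(F4) Change of measure** [KCG16, Lemma 1]. Take two MDPs with the same deterministic rewards. Let $\tau_j$ count the calls at $j$ of an algorithm that stops almost surely. The divergence between the two laws of its transcript is $\sum_j\mathbb E[\tau_j]\,\mathrm{KL}(p_j\|p_j')$. This is at least the binary divergence $\mathrm{kl}(\Pr(E),\Pr'(E))$ for any event $E$ determined by the transcript.

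## B Helper Lemmas

### B.1 Proof of Lemma 1

Let $0\le u\le\bar u$. Since $\gamma p_j^\top u=u(s)-(Bu)_j$,

$$\gamma^2\operatorname{Var}_{p_j}u\le\gamma p_j^\top u^2-\big(u(s)-(Bu)_j\big)^2\le-(Bu^2)_j+2\bar u\,(Bu)_j^+ .$$

By (1), for any kernel and any of its visit vectors $w$,

$$\gamma^2\sum_jw_j\operatorname{Var}_{p_j}u\le2\bar u\,\langle w,(Bu)^+\rangle.\tag{8}$$

For $u=V^\star$ we have $Bu=r+\Delta\ge0$, so the right side is at most $2H^2$. Now use $\gamma\ge1/2$ and $\|w\|_1=H$. ∎

### B.2 Proof of Lemma 2

Let $\alpha=1/20$, $u(x)=\langle w^\pi_x,b\rangle$, $\bar u=\max_xu(x)$ and $\hat w=\hat w_s^\pi$. On the pairs used by $\pi$ we have $Bu=b\ge0$. Hence $\langle\hat w,b\rangle-u(s)=\langle\hat w,(B-\hat B)u\rangle$, and it suffices to bound $E=\langle\hat w,|(B-\hat B)u|\rangle$.

With $\zeta=\sqrt{\hat p_j}-\sqrt{p_j}$, we have $\hat p_j-p_j=2\zeta\sqrt{\hat p_j}-\zeta^2$ entrywise. Centering $u$ at its $\hat p_j$-mean and applying Cauchy–Schwarz gives

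$$|(\hat p_j-p_j)^\top u|\le2\alpha\sqrt{\operatorname{Var}_{\hat p_j}(u)/H}+\alpha^2\bar u/H.$$

On the pairs of $\pi$, $(\hat Bu)^-\le|(B-\hat B)u|$, so $\langle\hat w,(\hat Bu)^+\rangle\le\bar u+E$. Cauchy–Schwarz and (8) for $\hat P$ now give

$$E\le2\alpha\sqrt{2\bar u(\bar u+E)}+\alpha^2\bar u\le3\alpha(\bar u+E)+\alpha^2\bar u.$$

Therefore $E\le\bar u/4$. ∎

### B.3 Proof of Lemma 3

We use five concentration statements, each holding for all pairs with probability at least $1-e^{-L}$.

In either batch, Bernstein's inequality gives $|\hat p_j(x)-p_j(x)|\le C(\sqrt{p_j(x)L/n_0}+L/n_0)$ for all $x$. Since $(\sqrt{\hat p}-\sqrt p)^2\le\min\{|\hat p-p|,(\hat p-p)^2/p\}$, we obtain $\|\sqrt{\hat p_j}-\sqrt{p_j}\|_2^2\le CSL/n_0$. So Lemma 2 applies to both batches, which proves claim 1.

Let $z_j$ be the error of the first batch's average of $R_j+\gamma V^\star(s')$. Since $v_j\ge H$ and $n_0\ge HL$, Bernstein's inequality gives $|z_j|\le C\sqrt{Lv_j/n_0}$. By (1),

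$$V_0(s)-V^\star(s)=\max_w\langle w,z-\Delta\rangle,$$

where $w$ ranges over the visit vectors from $s$ of the first empirical kernel. These satisfy $\langle w,v\rangle\le12H^2$ by Lemmas 1 and 2. The gaps are nonnegative and vanish on $\pi^\star$, so Cauchy–Schwarz gives

$$\|V_0-V^\star\|_\infty\le\max_w\langle w,|z|\rangle\le\eta:=C\sqrt{LH^3/n_0}\le\sqrt H.$$

Write $\operatorname{err}(u)=H\|(\hat P-P)u\|_\infty$. For $w\in\hat{\mathcal W}_s$,

$$|\langle w,Bu\rangle-u(s)|\le\operatorname{err}(u).\tag{9}$$

The second batch is independent of $V_0$. Hoeffding's inequality therefore gives $\operatorname{err}(V^\star-V_0)\le CH\eta\sqrt{L/n_0}\le\epsilon/32$. Since $g=B(V^\star-V_0)-\Delta$ and $\min_{w\in\hat{\mathcal W}_s}\langle w,\Delta\rangle=0$, claim 2 follows from (9).

Finally, Hoeffding's inequality for $V_0$ and $V_0^2$ gives

$$|\operatorname{Var}_{\hat p_j}V_0-\operatorname{Var}_{p_j}V_0|\le CH^2\sqrt{L/n_0}\le H/2.$$

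Hence $H+2\operatorname{Var}_{p_j}V_0\le\hat v_j\le3H+4\operatorname{Var}_{p_j}V^\star+4\eta^2$, which implies claim 3. ∎

### B.4 Proof of Lemma 4

Let $q=G(s,\cdot)$ and $f=q/\mu\le1$. Then

$$q(x)=1_{x=s}+\gamma\sum_{x'}q(x')Q(x',x),\qquad\mu(x)-1_{x\ne s}=1_{x=s}+\gamma\sum_{x'}\mu(x')Q(x',x).$$

Apply the log-sum inequality to these two sums, and use $-\ln(1-1/\mu)\ge1/\mu$. With $0\ln0=0$, this gives

$$q(x)\ln f(x)+1_{x\ne s}f(x)\le\gamma\sum_{x'}q(x')Q(x',x)\ln f(x').$$

Sum over $x$. Since $(1-\gamma)q$ is a probability vector, Jensen's inequality yields

$$\sum_{x\ne s}f(x)\le(1-\gamma)\sum_xq(x)\ln\frac1{f(x)}\le\ln\Big((1-\gamma)\sum_x\mu(x)\Big)=\ln S.$$

Adding $f(s)\le1$ completes the proof. ∎

## C Main Results

### C.1 Proof of Theorem 1

Work on the event of Lemma 3.

*Estimation.* Condition on the past at episode $k$. Let $z$ be the error of one estimate, and let $b_j=\sqrt{\hat v_j/\lceil n_j\rceil}$. Each sample lies in an interval of length $H$, and $n_j\hat v_j\ge H^2$. Bernstein's inequality gives $\Pr(|z_j|>xb_j)\le2e^{-x^2/(2+x)}$, so $\mathbb E\max_j|z_j|/b_j\le CL$.

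By (F1) and (3), $\mathbb E\|z\|_k\le t_k/96$ when $C_1$ is large. Each estimate is thus within $t_k/24$ of $g$ with probability at least $3/4$. With probability at least $1-e^{-L}$, more than half of them are. In that case a qualifying estimate exists, and any qualifying estimate satisfies

$$\|f_k-g\|_k\le t_k/8.\tag{10}$$

*Induction.* Assuming (10) for all $k$, we show for all $s$ and $w\in\hat{\mathcal W}_s$ that

$$\{\ell^g_s\le t_k\}\subseteq\hat{\mathcal C}_s^k\subseteq\{\ell_s^g\le3t_k\},\tag{11}$$

$$|\ell_s^{f_k}(w)-\ell^g_s(w)|\le\ell^g_s(w)/8+t_k/4.\tag{12}$$

For $k=1$, (11) holds because $\hat{\mathcal C}_s^1=\hat{\mathcal W}_s$ and $t_1\ge H^2$.

Assume (11) at $k$. Let $w^g$ maximize $\langle\cdot,g\rangle$ on $\hat{\mathcal W}_s$, and put $e(w)=\langle w-w^g,f_k-g\rangle$. Shrinking $w$ toward $w^g$ until its loss is at most $t_k$ and applying (10) gives $|e(w)|\le\max\{t_k,\ell_s^g(w)\}/8$. Moreover,

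$$\ell_s^{f_k}(w)=\ell^g_s(w)-e(w)+\max_{w'}\big(e(w')-\ell_s^g(w')\big),$$

and the maximum lies in $[0,t_k/8]$. This proves (12). Since $t_k=2t_{k+1}$, (12) implies (11) at $k+1$.

*Conclusion.* Let $x=\max_s\langle\hat w_s^\pi,\Delta\rangle$. Lemma 2 gives $|x-\ell(\pi)|\le\ell(\pi)/4$. Lemma 3 and (12) at $k=K$ give $|\hat\ell(\pi)-x|\le x/8+\epsilon/8$. Together these imply (2). The failure probability is at most $(K+5)e^{-L}\le\delta$. ∎

### C.2 Width of the Candidate Sets

Let $\Gamma$ attain $D$, and set $d_j=\|\Gamma_j\|_2$. For $\kappa>0$, put $n_j^\star=n_0+\kappa d_j$. Let $Z$ have independent centered Gaussian coordinates with variances $v_j/n^\star_j$. Define $\|z\|_\star=\max_{y\in Y}\langle y,z\rangle$.

**Lemma 5 (Width Lemma).** $\mathbb E\|Z\|_\star\le CHL^{3/2}/\sqrt\kappa$.

*Proof.* Define the seminorm $|a|_\Gamma=\max_{j:d_j>0}|\Gamma_ja|/d_j$. It satisfies $|a|_\Gamma\le\|a\|_2$ and $\mathbb E|\xi|_\Gamma\le C\sqrt L$. Let $\rho_0=6H/\sqrt\kappa$. For $y=\Gamma a$ and $y'=\Gamma a'$ in $Y$, Lemma 1 bounds the canonical metric:

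$$\rho(y,y')^2=\sum_j\frac{(y_j-y_j')^2v_j}{n_j^\star}\le\frac{|a-a'|_\Gamma}{\kappa}\sum_j|y_j-y'_j|v_j\le\rho_0^2\,|a-a'|_\Gamma .$$

Fix an integer $k\ge1$. Every $a\in\mathbb B_1$ is the mean of a random element of $\{0,\pm e_j\}$. Some average of $k$ such elements is therefore within Euclidean distance $k^{-1/2}$ of $a$ (Maurey's argument). So $(2N+1)^k$ Euclidean balls of radius $k^{-1/2}$ cover $\mathbb B_1$. By (F2), each of them is covered by $e^{CkL}$ balls of $|\cdot|_\Gamma$-radius $1/k$.

This splits $Y$ into $e^{CkL}$ sets of $\rho$-diameter at most $\rho_0\sqrt{2/k}$. Together with the volumetric bound on $\mathbb B_2$, it gives

$$\ln\mathcal N(Y,\rho,x\rho_0)\le\min\{CL/x^2,\ N\ln(1+4/x^2)\}\qquad(0<x\le2).$$

The diameter of $Y$ is at most $2\rho_0$. In (F3), use the second bound for $x\le N^{-1/2}$ and the first for larger $x$. The integral is at most $C\rho_0L^{3/2}$. ∎

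### C.3 Proof of Theorem 2

Take $\kappa=C_2H^2L^5/\epsilon^2$, with $C_2$ large enough that Lemma 5 gives $\mathbb E\|Z\|_\star\le\epsilon/(48C_1L)$. We show that, with high probability, $7n^\star$ is feasible for (3) in every episode.

*From true to empirical candidates.* Given $z$, let $\theta=\|z\|_\star/\epsilon$ and

$$u_z^\pm(s)=\max_{w\in\mathcal W_s}\langle w,\pm z-\theta\Delta\rangle .$$

These are optimal value functions for the true kernel, so $\pm z-\theta\Delta\le Bu^\pm_z$. Shrinking $w\in\mathcal W_s$ toward $w_s^\star$ shows that $|\langle w-w^\star_s,z\rangle|\le\theta\max\{\epsilon,\langle w,\Delta\rangle\}$. Hence $u_z^++u_z^-\le2\theta\epsilon$.

By (11) and Lemma 3, every $w\in\hat{\mathcal C}^k_s$ has $\langle w,\Delta\rangle\le4t_k$. Pair the two Bellman inequalities with $w,w'\in\hat{\mathcal C}_s^k$ and add them. Using (9) and $\epsilon\le8t_k$, we obtain

$$\|z\|_k\le\frac{24t_k}{\epsilon}\|z\|_\star+\operatorname{err}(u_z^+)+\operatorname{err}(u_z^-).\tag{13}$$

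*The error terms.* We have $\|u^\pm_Z\|_\infty\le\max_s\max_{w\in\mathcal W_s}\langle w,|Z|\rangle$. Lemma 1 and $n_j^\star\ge n_0$ give $\mathbb E\|u_Z^\pm\|_\infty\le C\sqrt{LH^3/n_0}$.

For fixed $u$, Hoeffding's inequality gives

$$\big(\mathbb E_{\hat P}\operatorname{err}(u)^L\big)^{1/L}\le CH\|u\|_\infty\sqrt{L/n_0}.$$

The vectors $u_Z^\pm$ are independent of $\hat P$. By Minkowski's and Markov's inequalities, with probability at least $1-e^{-L}$ over $\hat P$,

$$\mathbb E_Z\big[\operatorname{err}(u_Z^+)+\operatorname{err}(u_Z^-)\big]\le\frac{CLH^{5/2}}{n_0}\le\frac{\epsilon}{16C_1L}.$$

Then (13) gives $\mathbb E_Z\|Z\|_k\le t_k/(C_1L)$ for all $k$. Since $\hat v\le7v$, (F1) shows that $7n^\star$ is feasible.

*Counting calls.* On these events the algorithm makes $O(L^2(Nn_0+\kappa D))$ calls, which is the claimed bound. The events fail with probability at most $(K+6)e^{-L}\le(\epsilon/H)^{10}$. We always have $\|z\|_k\le2H\|z\|_\infty$ and $\hat v_j\le2H^2$, so $n_j=CH^4L^3/\epsilon^2$ is always feasible. The episodes on the failure event therefore add only $\tilde O(N)$ to the expectation. ∎

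## D Lower Bounds

All constructions contain an absorbing state $\top$, whose mean rewards are uniform on $[1-1/\phi,1]$. All other mean rewards are uniform on $[0,1/\phi]$. Rewards are deterministic once drawn. Unused states lead to $\top$.

### D.1 Proof of Theorem 4

Add an absorbing state $\bot$, and let $\Lambda=V^\star(\top)-V^\star(\bot)\in[H/2,H]$.

A state is *slow* if each of its actions stays there with probability $\gamma$ and moves to each of $\top,\bot$ with probability $1/(2H)$. The value of committing to a pair $j$ at a slow state is $r_j/(1-\gamma^2)$ plus a term common to all such pairs. Note that $1/(1-\gamma^2)\in[H/2,H]$.

To *boost* $j$, move probability $\zeta=128\epsilon/H^2$ from $\bot$ to $\top$. This raises its committed value by $\gamma\zeta\Lambda/(1-\gamma^2)\ge16\epsilon$. The divergence of the original row from the boosted row is

$$-\frac1{2H}\ln(1-4H^2\zeta^2)\le C\epsilon^2/H^3.$$

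Call $j$ *expensive* if some event has probability at most $1/2$ originally and at least $7/8$ after boosting $j$. By (F4), an expensive pair receives at least $cH^3/\epsilon^2$ calls in expectation. It remains to count expensive pairs.

**Case $\beta\ge2$.** Use $S-2$ slow states. If $r_j\ge1/\phi-\epsilon/H$, then after boosting $j$ every $\epsilon$-optimal policy uses $j$. Each state has $\min\{A,\beta\}$ such pairs in expectation. At most one action per state is returned with probability above $1/2$. So the expected number of expensive pairs is at least $(S-2)(\min\{A,\beta\}-1)$, which suffices.

**Case $\beta<2$.** Let $\sigma=1/(A\phi)\le1/64$, so that $\beta=\epsilon/(\sigma H)$. Let $m=2^h$ be the least power of two with

$$m\ge\min\{8/\sqrt\beta,\ H/(12\log_2H)\}.$$

Then $m^2\beta\le256$, $3hm\le H$, $\gamma^{h+1}\ge1/2$ and $6m\le S-2$.

*The gadget.* Use $\lfloor(S-2)/(6m)\rfloor$ disjoint copies of the following gadget. It has a left and a right complete binary tree, each with $m$ slow states as leaves, and *test states* $i=-m,\dots,m$. At internal nodes and test states, split the actions into a left and a right group, each of size at least $A/3$.

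- At an internal node, each group moves to the corresponding child.
- At test state $i$, left actions move to the left root, $\top$ and $\bot$ with probabilities $\frac12$, $\frac14+q_i$ and $\frac14-q_i$, where $q_i=16\sigma i/m^2$.
- Right actions at a test state move to the right root, $\top$ and $\bot$ with probabilities $\frac12$, $\frac14$ and $\frac14$.

The best reward in a group has the form $1/\phi-X$, where $X$ is a minimum of between $A/3$ and $A$ uniform variables. Thus $\mathbb EX\le3\sigma$, and $X$ has density at least $1/(9\sigma)$ on $[0,\sigma]$.

*The roots have close values.* Compare the value of a root with its value if all rewards in its tree were $1/\phi$. The shortfall is nonnegative. By following the path to the best of the $mA$ leaf rewards, we see that its mean is at most $3h\sigma+\sigma H/m\le2\sigma H/m$.

Let $T$ be $\gamma/2$ times the left root value minus the right root value. By Markov's inequality, $|T|\le F:=4\sigma H/m$ with probability at least $1/2$. Condition on all rewards outside the test states, and assume this event.

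*Some test state is nearly tied.* At test state $i$, the best left $Q^\star$-value minus the best right one is

$$T+i\vartheta+X_i'-X_i,\qquad\vartheta=\frac{16\gamma\Lambda\sigma}{m^2}\in\Big[\frac Fm,\frac{16\sigma H}{m^2}\Big],$$

where all the $X_i,X_i'$ are independent. Call $i$ *tied* if this difference is at most $\epsilon$ in absolute value. The grid $\{i\vartheta\}$ extends over $[-F,F]$, and $F\ge\sigma$.

If $\sigma\le\epsilon$, then $\beta\ge1/H$, so $m\ge8/\sqrt\beta$ and $\vartheta\le\epsilon/4$. Some $i$ has $|T+i\vartheta|\le\epsilon/2$. It is tied whenever $X_i,X_i'\le\sigma/2$, which has probability at least $1/324$.

If $\sigma>\epsilon$, then $m\ge8\sqrt H$ and $\vartheta\le\sigma/4$. At least $\sigma/(4\vartheta)\ge m^2/(64H)$ indices have $|T+i\vartheta|\le\sigma/2$. The density of $X_i'-X_i$ is at least $1/(324\sigma)$ on $[-3\sigma/4,3\sigma/4]$. So each of these indices is tied, independently, with probability at least $\epsilon/(648\sigma)$.

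Since $m^2\beta\le256$, in both cases the gadget has a tied state with probability at least $cm^2\beta$.

*A tie forces an expensive pair.* At a tied state, the algorithm returns an action from one of the two groups with probability at most $1/2$. Follow $\pi^\star$ from that group's root to a leaf, and boost the optimal pair there. The group's $Q^\star$-values rise by at least $\frac12\gamma^{h+1}\cdot16\epsilon\ge4\epsilon$, and those of the other group are unchanged. Every $\epsilon$-optimal policy must now use this group, so the boosted pair is expensive.

The expected number of expensive pairs is therefore at least

$$c\,\frac Sm\,m^2\beta\ge cS\min\{\sqrt\beta,\ H\beta/\ln H\}.$$

Since $\beta+\sqrt\beta\le3\sqrt\beta$, the theorem follows. ∎

### D.2 Proof of Theorem 5

Let $m=2^h\in(S/8,S/4]$. Besides $\top$, use $2m$ *relay* states and a complete binary tree with $m$ leaves.

- At an internal node, action 1 moves left and the other actions move right.
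- At a relay, action 1 moves to $\top$ and the other actions move to the root.
- At a leaf, action 1 moves to $\top$. Each of the other $J=m(A-1)$ leaf pairs $j$ has a hidden set $T_j$ of $m$ relays. It stays put with probability $1-64/H$, and otherwise moves to a uniform element of $T_j$.

Draw the sets $T_j$ independently and uniformly.

For a set $U$ of $m$ relays, define a policy $\pi_{j,U}$ as follows. It routes from the root to the leaf of $j$ and plays $j$ there. It returns to the root from the relays in $U$. Everywhere else it plays action 1.

Let $\tau(\pi)$ be the largest expected discounted time spent outside $\top$, over all starting states. Every state can reach $\top$ within $h+1$ steps, and we may assume $h+1\le H/80$. Since $\phi\ge32$,

$$\tau(\pi)-H/8\le\ell(\pi)\le\tau(\pi)+H/32.$$

If $U=T_j$, then $\tau(\pi_{j,U})=H$, and the loss is at least $7H/8$.

If $|U\cap T_j|\le3m/4$, each exit from the leaf of $j$ leads to $\top$ with probability at least $1/4$. There are at most four exits in expectation, so $\tau(\pi_{j,U})\le4H/64+5(h+1)\le H/8$. The loss is then at most $5H/32$.

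Let $\hat U_j$ maximize $\hat\ell(\pi_{j,U})$ over $U$. Under (2), the two bounds above imply the event

$$E=\{|\hat U_j\cap T_j|>3m/4\text{ for all }j\}.$$

So $\Pr(E)\ge7/8$.

Now consider a reference experiment in which the sets are drawn in the same way, but every exit is uniform over all $2m$ relays. There the output is independent of the sets. Hoeffding's inequality for sampling without replacement gives $\Pr'(E)\le e^{-mJ/8}$.

Each call contributes divergence at most $(64/H)\ln2$ between the two experiments. Apply (F4) conditionally on the sets and rewards, then average using the convexity of $\mathrm{kl}$:

$$\frac{64\ln2}{H}\,\mathbb E[\text{calls}]\ge\mathrm{kl}(\Pr(E),{\Pr}'(E))\ge\frac78\cdot\frac{mJ}8-\ln2 .$$

Thus the expected number of calls is at least $cS^2AH$. Some fixed choice of the sets attains at least this average, and it defines the required ensemble. ∎
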